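\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{main}{Main Theorem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Finite and infinite perimeter in capacity constrained optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a transport plan between two densities $f$ and $g$ on $\R^d$ must stay below a capacity $\bar h$, the plan of least quadratic cost has the form $\bar h1_W$. Korman, McCann and Seis asked whether the set $W$ has finite perimeter.

We show that the answer depends on the dimension. Take the capacity to be constant on a box. If $d\ge3$, then $W$ has finite perimeter precisely when $f$ and $g$ have bounded variation. If $d=2$, the perimeter can be infinite although $f$ and $g$ belong to $W^{1,p}$ for every $p<\infty$. If $d=1$, it can be infinite although $f$ and $g$ are $C^\infty$ and arbitrarily close to uniform.

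The one-dimensional examples come from planar configurations with many halving lines. They are generic in a natural class, and exist for every smooth non-degenerate cost. They also show that the dual potentials do not inherit semiconcavity from the cost.
\end{abstract}

\section{Introduction}

The transportation problem of Monge and Kantorovich asks for the cheapest way to pair a distribution $f(x)$ of supply with a distribution $g(y)$ of demand \cite{Villani}. In its capacity constrained form, the pairing is a joint density $h(x,y)$ which may nowhere exceed a given function $\bar h(x,y)$. Korman and McCann \cite{KM15,KM13} proved that for non-degenerate costs the optimal pairing is unique, and uses each route either fully or not at all: $h=\bar h1_W$ for a measurable set $W$. What remains is a free boundary problem for $W$. For uniform marginals on $[-\frac12,\frac12]$, quadratic cost and $\bar h=2$, the solution is the checkerboard $W=\{xy>0\}$. Simulations with other capacities display singularities and holes \cite{KM13}.

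Korman, McCann and Seis \cite{KMS} constructed integrable dual potentials which exhibit $W$ as a superlevel set. They went on to ask whether these potentials inherit semiconcavity from the cost, how smooth the boundary of $W$ is, and, as a minimal form of the last question, whether $W$ has finite perimeter \cite[Section 6]{KMS}. Subsequent work has relaxed the conditions for uniqueness \cite{Popova} and supplied a monotonicity principle \cite{Chen}. There is now a regularity theory for the related problem in which the constraint is replaced by a quadratic or subquadratic penalty \cite{GK,GN}; in that setting the potentials for the surplus $x\cdot y$ are convex. When the upper bound is imposed on a free marginal instead of the plan, bounded variation is known to be preserved in every dimension \cite{DMSV}. We know of no published answer to the perimeter question. The aim of this paper is to give one: it is affirmative in dimensions three and higher, and negative in dimensions one and two.

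We use the following notation. Let $X\subset\R^m$ and $Y\subset\R^n$ be compact, let $f$ and $g$ be probability densities on them, and let $0\le\bar h\in L^\infty(X\times Y)$. All densities are extended by zero, and $|\cdot|$ denotes Lebesgue measure. Write $\Gamma^{\bar h}(f,g)$ for the set of functions $0\le h\le\bar h$ with marginals $f$ and $g$; we always assume it is non-empty. The surplus $s$, which is the negative of the cost, is $C^\infty$ near $X\times Y$. The quadratic cost is equivalent to $s(x,y)=x\cdot y$. The primal problem is
\begin{equation}\label{primal}
I^*:=\max_{h\in\Gamma^{\bar h}(f,g)}\iint hs\,dxdy,
\end{equation}
where the maximum is attained by weak-$*$ compactness. The dual functional is defined for $(u,v)\in L^1(X)\oplus L^1(Y)$ by
\[
I(u,v):=\iint[s(x,y)+u(x)+v(y)]_+\,\bar h\,dxdy-\int uf\,dx-\int vg\,dy .
\]
Call the data \emph{strictly feasible} if $f$, $g$, $\bar h$ are continuous and strictly positive on $X$, $Y$, $X\times Y$, and $\Gamma^{\gamma\bar h}(f,g)\neq\emptyset$ for some $\gamma<1$. We rely on two known results.
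\begin{itemize}
\item[(D1)] Levin's duality: $\inf I=I^*$. See \cite[Theorem 4.6.14]{RR} and \cite{KMSb,KMS}.
\item[(D2)] For strictly feasible data, the infimum of $I$ is attained \cite[Theorem 4.2]{KMS}.
\end{itemize}
The normalizations of mass and volume in these references are removed by scaling. A set $W$ has \emph{finite perimeter} in an open set $\Omega$ if $1_W\in BV(\Omega)$; if $\Omega$ is not specified it is the whole space. We refer to \cite{AFP} for the standard facts about $BV$ used below.

For the quadratic cost our results read as follows.

\begin{main}[Theorems \ref{T:BV}, \ref{T:line} and \ref{T:plane}]
Let $s(x,y)=x\cdot y$, let $X=Y$ be a box in $\R^d$, let $\bar h$ be constant on $X\times Y$, and let $\bar h1_W$ solve \eqref{primal}.
\begin{enumerate}
\item[(i)] If $d\ge3$, then $W$ has finite perimeter if and only if $f$ and $g$ have bounded variation.
\item[(ii)] If $d=2$, there are strictly feasible data, with $f,g\in W^{1,p}(X)$ for all $p<\infty$, for which $W$ has infinite perimeter.
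\item[(iii)] Let $d=1$, $X=Y=[-\frac12,\frac12]$, $\bar h=2$ and $g=1$. Consider the $C^\infty$ probability densities $0<f<2$ which equal $1$ outside $[-\frac14,\frac14]$. For a dense $G_\delta$ set of these, in the $C^\infty$ topology, $W$ has infinite perimeter.
\end{enumerate}
In (ii) and (iii) the perimeter is infinite already in a relatively compact subset of the interior of $X\times Y$.
\end{main}

In particular, the checkerboard is a $C^\infty$ limit of problems whose free boundaries have infinite length. Part (iii) is proved for every smooth surplus with $\partial_x\partial_ys\ne0$, and in a version which covers every constant capacity $\bar h>1$. Part (i) is proved for capacities of bounded variation and for all $m$ and $n$, whenever $D^2_{xy}s$ has rank at least three. We do not know whether the perimeter can be infinite for $C^\infty$ data when $d=2$.

Part (iii) also answers the question about semiconcavity.

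\begin{corollary}[Failure of semiconcavity]\label{C:DC}
For $f$ in the dense $G_\delta$ set of (iii), let $(u,v)$ be any minimizer of $I$. Then there is no neighbourhood of $0$ on which $v$ agrees almost everywhere with a difference of convex functions. In particular $v$ is neither semiconcave nor semiconvex.
\end{corollary}

Let us describe the ideas. For (i) we compare two nearby slices of $W=\{s+u+v>0\}$. However rough $u$ may be, one slice contains the other apart from a thin sublevel set of $|s+u+v|$. For nested slices, the difference is measured by the marginal. The sublevel set is controlled, uniformly in $u$ and $v$, by H\"ormander's bound for oscillatory integrals \cite{Hormander}, and this control is linear in the thickness once $d\ge3$.

For (iii) we note that when $g=1$ and $\bar h=2$, each horizontal slice of $W$ is cut out by a line which bisects the graph of $-u$. The perimeter records how often a typical point of this graph is crossed as the line turns. In discrete geometry this is the problem of halving lines, and it is classical that $N$ points can have of the order of $N\log N$ of them \cite{Lovasz,ELSS}. A continuous version of that construction gives model sets of large perimeter. Compressing a model vertically preserves the vertical part of its perimeter, and after smoothing it changes $f$ as little as we please. We insert the compressed model along a flat piece of the free boundary. The new optimizer is never computed; the duality gap shows that it is close to the model, and Baire's theorem does the rest.

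For (ii) we perturb a solution whose potentials have ruled graphs. The marginals depend on the perturbation through a singular integral with cancellation, while the perimeter involves the same integral without cancellation.

Section \ref{S2} contains the gap identity and the sublevel bound, and Section \ref{S3} proves (i). The model sets are built in Section \ref{S4}. They are used in Section \ref{S5} to prove (iii) and Corollary \ref{C:DC}. Section \ref{S6} proves (ii), and Section \ref{S7} lists some remaining questions.

\section{Approximate slackness}\label{S2}

Given $(u,v)$, write $\Phi(x,y)=s(x,y)+u(x)+v(y)$; we always choose finite-valued representatives of $u$ and $v$. For $h\in\Gamma^{\bar h}(f,g)$ the marginal constraints give
\begin{equation}\label{gap}
I(u,v)-\iint hs=\iint\big([\Phi]_+\bar h-\Phi h\big)=\iint|\Phi|\,\big|h-\bar h1_{\{\Phi>0\}}\big| .
\end{equation}
This is the computation behind complementary slackness \cite[Proposition 2.1]{KMS}. To exploit it we need to know that $\Phi$ is seldom small. In this section and the next we assume, for some integer $r\ge1$, that
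\begin{equation}\label{rank}
\rank D^2_{xy}s\ge r\quad\text{on }X\times Y .
\end{equation}
Set
\[
\omega_1(\epsilon)=\epsilon^{1/2},\qquad \omega_2(\epsilon)=\epsilon\log(2+1/\epsilon),\qquad \omega_r(\epsilon)=\epsilon\quad(r\ge3).
\]
The passage from oscillatory integrals to sublevel sets in the next lemma is standard; see Carbery, Christ and Wright \cite{CCW}.

\begin{lemma}[Sublevel bound]\label{L:sublevel}
There is a constant $C=C(s,X,Y)$ such that for all measurable $u:X\to\R$, $v:Y\to\R$ and all $\epsilon>0$,
\[
\big|\{(x,y)\in X\times Y:|\Phi(x,y)|\le\epsilon\}\big|\le C\omega_r(\epsilon).
\]
In particular $\Phi\ne0$ almost everywhere.
\end{lemma}

\begin{proof}
H\"ormander's theorem \cite[Theorem 1.1]{Hormander} states the following. If $\psi\in C_c^\infty(\R^r\times\R^r)$, and $S$ is smooth and real with $\det D^2_{xy}S\ne0$ on the support of $\psi$, then for $\lambda\ge0$
\[
\Big|\iint e^{i\lambda S}\psi\,F(x)G(y)\,dxdy\Big|\le C(1+\lambda)^{-r/2}\|F\|_{L^2}\|G\|_{L^2}.
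\]
The constant is uniform when $S$ and $\psi$ depend smoothly on parameters in a compact set.

Extend $u$ and $v$ by zero. Choose $0\le\psi\in C_c^\infty(\R^{m+n})$ which equals $1$ on $X\times Y$ and is supported where $\rank D^2_{xy}s\ge r$. By a partition of unity, split $\psi$ into finitely many pieces, on the support of each of which a fixed $r\times r$ minor of $D^2_{xy}s$ does not vanish. For each piece, freeze the variables which do not occur in the minor, and apply the theorem with $F$ and $G$ equal to $e^{i\lambda u}$ and $e^{i\lambda v}$ on a large ball. This yields
\[
\Big|\iint e^{i\lambda\Phi}\psi\,dxdy\Big|\le C(1+\lambda)^{-r/2}.
\]
The function $\epsilon\int_0^{1/\epsilon}(1-\epsilon\lambda)\cos(\lambda t)\,d\lambda=(1-\cos(t/\epsilon))/(t/\epsilon)^2$ is non-negative, and exceeds $1/3$ for $|t|\le\epsilon$. Hence the measure in question is at most
\[
3C\epsilon\int_0^{1/\epsilon}(1+\lambda)^{-r/2}d\lambda\le C'\omega_r(\epsilon).\qedhere
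\]
\end{proof}

For $r=m=n$, the first assertion of the next proposition is due to Korman and McCann \cite{KM15}; see \cite{Popova} for more general conditions.

\begin{proposition}[Optimal sets from potentials]\label{P:sets}
Problem \eqref{primal} has a unique solution, and it has the form $h=\bar h1_W$. If $(u_k,v_k)$ is a minimizing sequence for $I$, then
\[
h_k:=\bar h1_{\{s+u_k+v_k>0\}}\to h\quad\text{in }L^1 .
\]
A pair $(u,v)$ minimizes $I$ if and only if $\bar h1_{\{\Phi>0\}}$ has marginals $f$ and $g$, and in that case $h=\bar h1_{\{\Phi>0\}}$.
\end{proposition}

\begin{proof}
Let $h$ be any solution. By \eqref{gap} and Lemma \ref{L:sublevel},
\[
\|h-h_k\|_{L^1}\le\epsilon^{-1}\big(I(u_k,v_k)-I^*\big)+C\|\bar h\|_\infty\,\omega_r(\epsilon).
\]
Let $k\to\infty$, using (D1), and then $\epsilon\to0$. Thus $h_k\to h$, which gives both the uniqueness and the form of $h$. A constant minimizing sequence gives one direction of the last assertion. For the other, if $\bar h1_{\{\Phi>0\}}$ is feasible then the gap \eqref{gap} vanishes for it.
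\end{proof}

\section{Bounded variation of optimizers}\label{S3}

We now show that, up to an error governed by $\omega_r$, the optimizer is as regular in $L^1$ as the data. No regularity of the potentials is needed, nor even their existence.

\begin{proposition}[Translation bound]\label{P:translation}
Let $h$ solve \eqref{primal}. There is a constant $C=C(s,X,Y)$ such that for all $\tau\in\R^m$,
\begin{equation}\label{translation}
\begin{split}
\|h(\cdot+\tau,\cdot)-h\|_{L^1}\le{}&\|f(\cdot+\tau)-f\|_{L^1}+2\|\bar h(\cdot+\tau,\cdot)-\bar h\|_{L^1}\\
&+C\|\bar h\|_\infty\,\omega_r(|\tau|).
\end{split}
\end{equation}
The same holds for translations in $y$, with $g$ in place of $f$.
\end{proposition}

\begin{proof}
By Proposition \ref{P:sets}, it suffices to prove \eqref{translation} for an arbitrary function of the form $h=\bar h1_{\{\Phi>0\}}$, with $f$ denoting its first marginal. Extend $u$ and $v$ by zero, and extend $s|_{X\times Y}$ to a Lipschitz function on $\R^{m+n}$, with constant $L$. Write $W_x=\{y:\Phi(x,y)>0\}$.

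Fix $x$ and put $x'=x+\tau$ and $Z=\{y:|\Phi(x,y)|\le L|\tau|\}$. If $u(x')\ge u(x)$, then $\Phi(x',\cdot)\ge\Phi(x,\cdot)-L|\tau|$, so $W_x\setminus W_{x'}\subset Z$. Otherwise $\Phi(x',\cdot)\le\Phi(x,\cdot)+L|\tau|$, so $W_{x'}\setminus W_x\subset Z$. Now consider
\[
z:=h(x',\cdot)-h(x,\cdot)=\big(\bar h(x',\cdot)-\bar h(x,\cdot)\big)1_{W_{x'}}+\bar h(x,\cdot)\big(1_{W_{x'}}-1_{W_x}\big).
\]
Its negative part in the first case, and its positive part in the second, is at most $|\bar h(x',\cdot)-\bar h(x,\cdot)|+\bar h(x,\cdot)1_Z$. Since $|z|=2z_+-z=2z_-+z$ and $\int z\,dy=f(x')-f(x)$, in both cases
\[
\int|z|\,dy\le|f(x')-f(x)|+2\int|\bar h(x',y)-\bar h(x,y)|\,dy+2\int_Z\bar h(x,y)\,dy .
\]
Integrate in $x$ and apply Lemma \ref{L:sublevel}.
\end{proof}

\begin{theorem}[Finite perimeter]\label{T:BV}
Assume \eqref{rank} with $r\ge3$, and let $\bar h\in BV(\R^{m+n})$. Then the solution $h=\bar h1_W$ of \eqref{primal} has bounded variation if and only if $f$ and $g$ do, and
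\[
\|Dh\|_{TV}\le C(s,X,Y)\big(\|Df\|_{TV}+\|Dg\|_{TV}+\|D\bar h\|_{TV}+\|\bar h\|_\infty\big).
\]
If $f$ and $g$ have bounded variation and $\bar h$ is bounded away from zero on $X\times Y$, then $W\subset X\times Y$ has finite perimeter.
\end{theorem}

\begin{proof}
Take $\tau$ along a coordinate axis in Proposition \ref{P:translation}, divide by $|\tau|$, and let $\tau\to0$. This gives the estimate. Conversely, the marginals of a $BV$ function have bounded variation. Finally, if $\bar h\ge c>0$ on $X\times Y$, then $1_W=\min\{1,h/c\}$.
\end{proof}

This contains part (i) of the Main Theorem. When $r=2$ and the data have bounded variation, \eqref{translation} misses finite perimeter by only a logarithm. Section \ref{S6} shows that some loss is unavoidable.

\section{Oscillation of halving sets}\label{S4}

Throughout this section, $\theta$ is a continuous, strictly increasing function on $J:=[-\frac12,\frac12]$. Let $P\subset J$ be a finite union of intervals. A \emph{profile} on $P$ is a function $\chi$ which equals $\alpha_i\theta+\gamma_i$, for constants $\alpha_i$ and $\gamma_i$, on each of finitely many intervals partitioning $P$. A slope $\eta\in\R$ is \emph{regular} for $\chi$ if it differs from all the $\alpha_i$. In that case $\eta\theta-\chi$ takes each value finitely often, so there is a $t$ for which
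\[
S_\eta(\chi):=\{x\in P:\eta\theta(x)-\chi(x)>t\}
\]
has measure $|P|/2$. This \emph{halving set} is unique up to null sets. It consists of those $x$ for which the point $(\theta(x),\chi(x))$ lies below a bisecting line of slope $\eta$.

\begin{lemma}[Stability]\label{L:stability}
Let $z_k:P\to\R$ be measurable and converge almost everywhere to $z:P\to[-\infty,\infty]$. Suppose that $S_k=\{z_k>t_k\}$ has measure $|P|/2$, and that $|\{z>t\}|=|\{z<t\}|=|P|/2$ for some $t\in\R$. Then $|S_k\triangle\{z>t\}|\to0$. In particular, $\eta\mapsto1_{S_\eta(\chi)}\in L^1(P)$ is continuous at regular slopes.
\end{lemma}

\begin{proof}
The sets $S_k'=\{z_k>t\}$ converge to $\{z>t\}$ in measure. One of $S_k$ and $S_k'$ contains the other, so $|S_k\triangle S_k'|=\big||S_k'|-|P|/2\big|\to0$.
\end{proof}

The next lemma adapts the classical $N\log N$ lower bound for halving lines \cite{Lovasz,ELSS,EW}, in the form where three flattened copies of a configuration are placed along three rays. Related constructions for probability measures and for evenly spread point sets appear in \cite{BS,EVW,KT}. Here the configuration has to be a graph over $P$, weighted by Lebesgue measure.

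\begin{lemma}[Three copies]\label{L:three}
For every interval $P\subset J$ and every integer $N\ge0$, there are a profile $\chi$ on $P$ and regular slopes $\eta_0<\dots<\eta_K$ with
\[
\sum_{j=1}^K\big|S_{\eta_j}(\chi)\triangle S_{\eta_{j-1}}(\chi)\big|\ge\frac N2|P| .
\]
\end{lemma}

\begin{proof}
For $N=0$, take any profile and a single regular slope. Assume the lemma for $N$. Divide $P$, from left to right, into intervals $P_1,P_2,P_3$ of equal length, and let $\xi$ be the common endpoint of $P_2$ and $P_3$. The induction hypothesis provides a profile $\chi_i$ and a finite set of slopes $H_i$ for each $P_i$. Put $(\mu_1,\mu_2,\mu_3)=(-1,1,0)$ and, for small $\epsilon>0$,
\[
\chi=\mu_i\big(\theta-\theta(\xi)\big)+\epsilon\chi_i\quad\text{on }P_i .
\]
We use the slopes $\mu_i+\epsilon\eta$ with $\eta\in H_i$. For small $\epsilon$ they are regular for $\chi$, and in increasing order they form three groups, $i=1$, then $i=3$, then $i=2$. The halving set for $\mu_i+\epsilon\eta$ is a superlevel set of the function
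\[
\frac{(\mu_i+\epsilon\eta)\theta-\chi-\mu_i\theta(\xi)}{\epsilon}
=\frac{\mu_i-\mu_j}{\epsilon}\big(\theta-\theta(\xi)\big)+\eta\theta-\chi_j\quad\text{on }P_j .
\]
On $P_i$ this equals $\eta\theta-\chi_i$. As $\epsilon\to0$ it tends almost everywhere to $+\infty$ on one of the other two intervals and to $-\infty$ on the remaining one. Reading off the signs and applying Lemma \ref{L:stability}, we find that the halving set converges in measure to
\[
S_\eta(\chi_1)\cup P_2\quad(i=1),\qquad S_\eta(\chi_3)\cup P_2\quad(i=3),\qquad S_\eta(\chi_2)\cup P_3\quad(i=2).
\]
In the limit, the steps within the three groups contribute at least $N|P|/2$ to the sum. The step from the first group to the second removes half of $P_1$ and adds half of $P_3$. The step from the second to the third removes half of $P_2$ and adds half of $P_3$. These two steps contribute $2|P|/3>|P|/2$, so any sufficiently small $\epsilon$ will do.
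\end{proof}

For a bounded function $k$ on an open set $\Omega\subset\R^2$, define its \emph{vertical variation}
\[
V(k;\Omega):=\sup\Big\{\iint k\,\partial_y\psi\,dxdy:\ \psi\in C^1_c(\Omega),\ |\psi|\le1\Big\}.
\]
It is lower semicontinuous under weak-$*$ convergence, and $V(1_W;\Omega)$ is at most the perimeter of $W$ in $\Omega$. Most importantly, it does not change when $k$ and $\Omega$ are dilated in the second variable.

\begin{proposition}[Model sets]\label{P:model}
Let $P\subset(0,\frac12)$ be a compact interval of positive length, and $A=P\cup(-P)$. Assume $\theta>0$ on $P$ and $\theta<0$ on $-P$. For each $M>0$ there are bounded Borel functions $\chi:A\to\R$ and $q:\R\to\R$ such that
\[
\Psi(x,\eta):=\eta\theta(x)-\chi(x)-q(\eta)\quad\text{and}\quad U:=\{\Psi>0\}\subset A\times\R
\]
have the following properties for all sufficiently large $R$.
\begin{enumerate}
\item[(a)] $\Psi\ne0$ almost everywhere, and almost every slice $U^\eta=\{x:(x,\eta)\in U\}$ has measure $|P|$.
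\item[(b)] For $|\eta|\ge R$ we have $q(\eta)=0$ and $U^\eta=\{x\in A:x\eta>0\}$.
\item[(c)] $V\big(1_U;\operatorname{int}P\times(-R,R)\big)>M$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take a profile $\chi$ on $P$ and slopes $\eta_j$ for which the sum in Lemma \ref{L:three} exceeds $M$. By Lemma \ref{L:stability} we may assume that no $\eta_j$ is zero. Extend $\chi$ to a profile on $A$ by setting it equal to $\Lambda$ on one half of $-P$ and to $-\Lambda$ on the other. The $\eta_j$ remain regular. If $\Lambda$ is large, the halving set in $A$ for each $\eta_j$ is the original halving set in $P$ together with a fixed half of $-P$.

Choose $R_0>\max|\eta_j|$ with $R_0\min_A|\theta|>\|\chi\|_\infty$. Put $q(\eta)=0$ for $|\eta|\ge R_0$, and
\[
q(\eta)=\min\big\{t:|\{x\in A:\eta\theta(x)-\chi(x)>t\}|\le|P|\big\}\quad\text{for }|\eta|<R_0 .
\]
On $(-R_0,R_0)$ this is a Lipschitz function. Property (b) holds for $R\ge R_0$ by the choice of $R_0$. For regular $|\eta|<R_0$, the slice $U^\eta$ is the halving set in $A$ and $\Psi(\cdot,\eta)$ has finitely many zeros. This gives (a). Finally, $\eta\mapsto1_{U^\eta}\in L^1(A)$ is continuous at each $\eta_j$, so mollifying in $\eta$ shows that
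\[
V\big(1_U;\operatorname{int}P\times(-R,R)\big)\ge\sum_{j=1}^K\big|(U^{\eta_j}\triangle U^{\eta_{j-1}})\cap P\big|>M.\qedhere
\]
\end{proof}

\section{From halving lines to infinite perimeter}\label{S5}

In this section $X=Y=J$, $g=1$, and $\bar h>1$ is a constant. The surplus is smooth, with $\partial_x\partial_ys\neq0$ on $J^2$. After reflecting $y$ if necessary, we may assume $\partial_x\partial_ys\ge\sigma>0$. Fix $b$ with $|\frac1{\bar h}-\frac12|<b<\frac12$, and let
\[
\F:=\Big\{f\in C^\infty(J):\ 0<f<\bar h,\quad\int_Jf=1,\quad f(x)=\bar h/2\ \text{ for }|x|\ge b\Big\}.
\]
The condition on $b$ makes $\F$ non-empty. It is an open subset of a closed affine subspace of the Fr\'echet space $C^\infty(J)$, hence a Baire space. Each $f\in\F$ gives strictly feasible data, as the plan $h(x,y)=f(x)$ shows. We write $W_f$ for the optimal set.

\begin{lemma}[Continuous dependence]\label{L:continuity}
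If $f_k\to f$ in $\F$, then $1_{W_{f_k}}\to1_{W_f}$ weakly-$*$ in $L^\infty(J^2)$.
\end{lemma}

\begin{proof}
Fix $0<\delta<1$. For large $k$ the function
\[
(1-\delta)\bar h1_{W_f}(x,y)+\delta f(x)+f_k(x)-f(x)
\]
belongs to $\Gamma^{\bar h}(f_k,1)$. Compare it with $\bar h1_{W_{f_k}}$, let $k\to\infty$, and then let $\delta\to0$. It follows that every weak-$*$ limit point of $\bar h1_{W_{f_k}}$ is optimal in $\Gamma^{\bar h}(f,1)$. By uniqueness it equals $\bar h1_{W_f}$.
\end{proof}

Next we create two horizontal segments of free boundary at a common height $y_0$, in such a way that nothing else degenerates at that height. We need no information on the shape of $W_f$ between the segments.

\begin{lemma}[Flat pieces]\label{L:flat}
Let $f\in\F$ equal $\bar h/2$ for $|x|\ge a$, where $0<a<b$. Let $P\subset(a,b)$ be a compact interval of positive length, and $A=P\cup(-P)$. Then there are pairs $(f_0,y_0)\in\F\times\R$ arbitrarily close to $(f,0)$ with the following properties. We have $W_{f_0}=\{\Phi_0>0\}$, where $\Phi_0=s+u+v$ with $u\in L^1(J)$, and
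\begin{enumerate}
\item[(a)] $v$ is Lipschitz, and differentiable at $y_0$;
\item[(b)] there is $c_0>0$ such that for all $x\in A$ and $y\ne y_0$,
\[
\Phi_0(x,y_0)=0\quad\text{and}\quad\sgn(x)\,\frac{\Phi_0(x,y)}{y-y_0}\ge c_0;
\]
\item[(c)] $\Phi_0(x,y_0)\ne0$ for almost every $x\in J\setminus A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\mu=\int_{-a}^af=1-\bar h(\frac12-a)$. Consider first the problem on $[-a,a]\times J$ whose marginals are the restriction of $f$ and the constant $\mu$. After division by $\mu$ its data are strictly feasible. By (D2) and Proposition \ref{P:sets}, there are $u\in L^1([-a,a])$ and $v_1\in L^1(J)$ such that $\bar h1_{\{s+u+v_1>0\}}$ has these marginals. For every $y\in J$, define $v(y)$ by
\[
-v(y)=\min\big\{t:\ \bar h\,|\{x\in[-a,a]:s(x,y)+u(x)>t\}|\le\mu\big\}.
\]
This is finite because $0<\mu<2a\bar h$. For almost every $y$, the inequality in braces is an equality at $t=-v_1(y)$. Hence $v\ge v_1$, and the sets $\{s+u+v>0\}\supset\{s+u+v_1>0\}$ have slices of equal measure. They therefore agree up to a null set.

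The quantile defining $-v(y)$ depends monotonically on the function $s(\cdot,y)+u$, and commutes with the addition of constants. Since $s(x,y')-s(x,y)$ increases with $x$ when $y<y'$, we obtain
\[
s(-a,y')-s(-a,y)\le v(y)-v(y')\le s(a,y')-s(a,y)\qquad(y<y').
\]
Thus $v$ is Lipschitz. Moreover, for $|x|>a$ and $y\neq y'$,
\begin{equation}\label{monotone}
\sgn(x)\,\frac{s(x,y')+v(y')-s(x,y)-v(y)}{y'-y}\ge\sigma(|x|-a).
\end{equation}

Choose $y_0\ne0$ such that $v$ is differentiable at $y_0$, and $s(x,y_0)+u(x)+v(y_0)\ne0$ for almost every $x\in[-a,a]$. By Lemma \ref{L:sublevel} and Fubini's theorem, almost every $y_0$ qualifies. Fix an even smooth function $0\le\zeta\le1$, independent of $y_0$, which is supported in $\{a<|x|<b\}$ and satisfies $\{\zeta=1\}=A$. Put $\beta=y_0\zeta$, and extend $u$ by
\[
u(x)=-s(x,\beta(x))-v(\beta(x))\qquad(|x|>a).
\]
By \eqref{monotone}, $\Phi_0(x,y)$ has the sign of $x(y-\beta(x))$ when $|x|>a$, and (b) holds. Property (c) holds because $\beta\ne y_0$ outside $A$.

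It remains to compute the marginals of $\bar h1_{\{\Phi_0>0\}}$. The first is $f_0:=f-\bar h\sgn(x)\beta$, which lies in $\F$ for small $y_0$ and tends to $f$ as $y_0\to0$. For $x>a$ and $y\neq\beta(x)$, exactly one of the points $(x,y)$ and $(-x,y)$ lies in $\{\Phi_0>0\}$. So the second marginal is $\mu+\bar h(\frac12-a)=1$ almost everywhere. Proposition \ref{P:sets} now gives $W_{f_0}=\{\Phi_0>0\}$.
\end{proof}

\begin{proposition}[Insertion of a model]\label{P:insertion}
Let $P$, $f_0$ and $y_0$ be as in Lemma \ref{L:flat}. Let $\Omega\subset\operatorname{int}J^2$ be an open set containing $P\times\{y_0\}$, and let $M>0$. Then every neighbourhood of $f_0$ in $\F$ contains a density $\tilde f$ with $V(1_{W_{\tilde f}};\Omega)>M$.
\end{proposition}

\begin{proof}
The function $\theta(x):=\partial_ys(x,y_0)+v'(y_0)$ is continuous and strictly increasing. By Lemma \ref{L:flat}(b), $\sgn(x)\theta(x)\ge c_0$ on $A$. Take $\chi,q,\Psi,U$ and $R$ from Proposition \ref{P:model}, with $R$ so large that $c_0R>\|\chi\|_\infty$. Extend $\chi$ by zero, and put $B=A\times(-R,R)$. For small $\rho>0$ we use the variable $\eta=(y-y_0)/\rho$.

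\smallskip
\emph{Step 1: a primal competitor with smooth marginals.} Let $e=1_U-1_{\{x\eta>0\}}$ on $B$, and $e=0$ elsewhere. Then $\int e\,dx=0$ for almost every $\eta$. For $0<\delta<1$, define $e_\delta$ as follows. On each of the intervals $P$ and $-P$, contract $e(\cdot,\eta)$ horizontally by the factor $1-\delta$ towards the midpoint. Then convolve in $x$ with a smooth probability density supported in $(-\delta|P|/2,\delta|P|/2)$.

On each of the two intervals, $e(\cdot,\eta)$ takes its values in $[-1,0]$ if $x\eta>0$ and in $[0,1]$ otherwise. Both operations preserve these ranges, and together they multiply $\int e\,dx$ by $1-\delta$. Hence $e_\delta$ vanishes outside $B$, and
\[
0\le1_{\{x\eta>0\}}+e_\delta\le1,\qquad\int e_\delta\,dx=0,\qquad\lim_{\delta\to0}\|e_\delta-e\|_{L^1}=0 .
\]
Also $F_\delta:=\int e_\delta\,d\eta$ is smooth, is supported in $A$, and has mean zero. Fix $\delta$ for now, and set
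\[
k_\rho(x,y)=1_{\{\Phi_0>0\}}(x,y)+e_\delta(x,\eta),\qquad f_\rho=f_0+\rho\bar hF_\delta .
\]
For $x\in A$ we have $1_{\{\Phi_0>0\}}=1_{\{x\eta>0\}}$. Therefore $f_\rho\in\F$ and $\bar hk_\rho\in\Gamma^{\bar h}(f_\rho,1)$ for small $\rho$, and $f_\rho\to f_0$ in $C^\infty$ as $\rho\to0$.

\smallskip
\emph{Step 2: a dual competitor.} The function
\[
\Phi_\rho(x,y)=\Phi_0(x,y)-\rho\chi(x)-\rho q(\eta)
\]
is again the sum of $s$ and two integrable functions of one variable. For $0\le k\le1$ put
\[
\mathcal G_\rho(k)=\iint_{J^2}\big([\Phi_\rho]_+-k\Phi_\rho\big)=\iint_{J^2}|\Phi_\rho|\,\big|k-1_{\{\Phi_\rho>0\}}\big| .
\]
By \eqref{gap}, the optimizer has the smallest gap in $\Gamma^{\bar h}(f_\rho,1)$, so
\begin{equation}\label{compare}
\mathcal G_\rho(1_{W_{f_\rho}})\le\mathcal G_\rho(k_\rho).
\end{equation}
We estimate the right-hand side on three regions.

Where $|\eta|\ge R$, we have $q=0$ and $k_\rho=1_{\{\Phi_0>0\}}$. There $\Phi_\rho=\Phi_0$ if $x\notin A$, while $|\Phi_0|\ge c_0R\rho>\rho|\chi|$ if $x\in A$. Thus $\Phi_\rho$ and $\Phi_0$ have the same sign, and the integrand vanishes.

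Where $|\eta|<R$ and $x\notin A$, again $k_\rho=1_{\{\Phi_0>0\}}$. The integrand vanishes unless exactly one of $\Phi_0$ and $\Phi_\rho$ is positive, in which case both are at most $\rho\|q\|_\infty$ in absolute value. As $\Phi_0$ is Lipschitz in $y$, uniformly in $x$, this forces $|\Phi_0(x,y_0)|\le C\rho$. By Lemma \ref{L:flat}(c), this region contributes at most
\[
2R\|q\|_\infty\,\rho^2\,\big|\{x\in J\setminus A:|\Phi_0(x,y_0)|\le C\rho\}\big|=o(\rho^2).
\]

On the remaining region, Lemma \ref{L:flat}(a) and (b) give
\begin{equation}\label{blowup}
\rho^{-1}\Phi_\rho(x,y_0+\rho\eta)\to\Psi(x,\eta)\quad\text{uniformly on }B .
\end{equation}
The expression $[t]_+-kt$ is $1$-Lipschitz in $t$, and $dy=\rho\,d\eta$. Altogether,
\begin{equation}\label{limitgap}
\lim_{\rho\to0}\rho^{-2}\mathcal G_\rho(k_\rho)=\iint_B|\Psi|\,|e_\delta-e|\,dxd\eta .
\end{equation}

\smallskip
\emph{Step 3: the optimizer follows the model.} Let $w_\rho(x,\eta)=1_{W_{f_\rho}}(x,y_0+\rho\eta)$. On the left of \eqref{compare}, keep only the region corresponding to $B$ and use \eqref{blowup} again. With \eqref{limitgap} this yields
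\[
\limsup_{\rho\to0}\iint_B|\Psi|\,|w_\rho-1_U|\le\|\Psi\|_{L^\infty(B)}\|e_\delta-e\|_{L^1}.
\]
Now take $\delta_j\to0$, and then $\rho_j\to0$ sufficiently fast. The resulting densities $f^{(j)}$ converge to $f_0$ in $\F$, and their rescaled indicators $w^{(j)}$ satisfy $\iint_B|\Psi|\,|w^{(j)}-1_U|\to0$. Since $\Psi\ne0$ almost everywhere, $w^{(j)}\to1_U$ in $L^1(B)$. By the dilation invariance and lower semicontinuity of $V$,
\[
\liminf_{j\to\infty}V(1_{W_{f^{(j)}}};\Omega)\ge\liminf_{j\to\infty}V\big(w^{(j)};\operatorname{int}P\times(-R,R)\big)>M.\qedhere
\]
\end{proof}

\begin{theorem}[Infinite perimeter for smooth data]\label{T:line}
Let $s$ be smooth with $\partial_x\partial_ys\ne0$ on $J^2$, let $\bar h>1$ be constant, and let $g=1$. For a dense $G_\delta$ set of $f\in\F$, we have $V(1_{W_f};\Omega)=\infty$ for every open neighbourhood $\Omega$ of the point $(b,0)$. In particular, $W_f$ has infinite perimeter in each such neighbourhood.
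\end{theorem}

\begin{proof}
Let $\Omega_k=\{(x,y)\in\operatorname{int}J^2:|x-b|<1/k,\ |y|<1/k\}$ and
\[
\mathcal O_k=\{f\in\F:V(1_{W_f};\Omega_k)>k\}.
\]
By Lemma \ref{L:continuity} and lower semicontinuity, $\mathcal O_k$ is open.

To see that it is dense, write a given element of $\F$ as $\bar h/2+F$, with $F\in C^\infty(\R)$ supported in $[-b,b]$. As $t\uparrow1$, the densities $\bar h/2+t^{-1}F(\cdot/t)$ converge to it in $\F$. Each of them satisfies the hypothesis of Lemma \ref{L:flat} with $a=tb$. Apply that lemma with $P\subset(\max\{a,b-1/k\},b)$ and $|y_0|<1/k$, and then Proposition \ref{P:insertion} with $\Omega=\Omega_k$ and $M=k$. This produces elements of $\mathcal O_k$ arbitrarily close to the given one.

By Baire's theorem $\bigcap_k\mathcal O_k$ is dense. Every neighbourhood of $(b,0)$ contains $\Omega_k$ for all large $k$, so this intersection has the required property.
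\end{proof}

Part (iii) of the Main Theorem is the case $s=xy$, $\bar h=2$, $b=\frac14$.

\begin{proof}[Proof of Corollary \ref{C:DC}]
By Proposition \ref{P:sets}, $W_f=\{xy+u(x)+v(y)>0\}$ up to a null set. If the corollary fails, then after a change on a null set $v$ is Lipschitz on some interval $(-\delta,\delta)$, and $v'$ has bounded variation there. By the coarea formula, for almost every $x$ the set $\{y:x+v'(y)>0\}$ is equivalent to a finite union of intervals, and the number $N(x)$ of their endpoints in $(-\delta,\delta)$ is integrable. The continuous function $y\mapsto xy+u(x)+v(y)$ is monotone on each of $N(x)+1$ intervals. Hence
\[
V\big(1_{W_f};\operatorname{int}J\times(-\delta,\delta)\big)\le\int_J(N(x)+1)\,dx<\infty,
\]
contrary to Theorem \ref{T:line}.
\end{proof}

\section{Ruled potentials in two dimensions}\label{S6}

For $\varphi\in C^1(\R)$, write
\[
Q(t,t')=\frac{\varphi(t)-\varphi(t')}{t-t'},\qquad E(t,\ell)=\varphi'(t)-Q(t,t+\ell).
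\]
The quotient $Q$ is symmetric, is $C^1$ off the diagonal, and satisfies
\begin{equation}\label{dQ}
\partial_tQ(t,t')=-\frac{E(t,\ell)}{\ell},\qquad\ell=t'-t .
\end{equation}
We need a function $\varphi$ for which $E(t,\ell)/\ell$ has bounded integrals in $\ell$ without being absolutely integrable. We build it from a complex Riesz product, a device of Salem and Zygmund \cite{SZ}.

\begin{lemma}[Cancellation without integrability]\label{L:rough}
There are $\varphi\in C^1(\R)$ with $|\varphi'|\le\frac1{20}$ and a constant $C$ such that
\begin{enumerate}
\item[(a)] $|E(t,\ell)|\le C/\log(2+1/|\ell|)$ for all $t$ and all $\ell\neq0$;
\item[(b)] $\displaystyle\Big|\int_\rho^{\rho'}E(t,\pm\ell)\,\frac{d\ell}{\ell}\Big|\le C$ for all $t$ and all $0<\rho<\rho'\le11$;
\item[(c)] $\displaystyle\int_0^1\int_{-\pi/4}^{\pi/4}|E(t,\ell)|\,dt\,\frac{d\ell}\ell=\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
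For $k\ge1$ let $N_k=2^{2^k}$ and $\lambda_k=\log N_k=2^k\log2$. Put $\Pi_0=1$ and
\[
\Pi_k(t)=\prod_{j=1}^k\Big(1+\frac ij\cos N_jt\Big),\qquad
\Delta_k=\operatorname{Im}(\Pi_k-\Pi_{k-1})=\frac{\cos N_kt}{k}\operatorname{Re}\Pi_{k-1}.
\]
Since $|\Pi_k|^2\le\prod_j(1+j^{-2})$, the partial sums $\Delta_1+\dots+\Delta_k=\operatorname{Im}\Pi_k$ are uniformly bounded. Since $N_1+\dots+N_{k-1}\le N_k/2$, the frequencies $\nu$ of $\Pi_k-\Pi_{k-1}$, and hence of $\Delta_k$, satisfy $N_k/2\le|\nu|\le3N_k/2$. These ranges are disjoint, and all frequencies are multiples of $4$. In particular each $\Pi_k$ has mean one, and
\[
\widehat\Delta_k(N_k)=\frac1{2k},\qquad\sum_\nu|\widehat\Delta_k(\nu)|\le\frac1k\prod_{j<k}\Big(1+\frac1j\Big)=1 .
\]
Let $\varphi$ be a primitive of $\epsilon\sum_k\Delta_k/\lambda_k$, with $\epsilon>0$ so small that $|\varphi'|\le\frac1{20}$. Then
\begin{equation}\label{series}
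E(t,\ell)=\epsilon\sum_k\frac1{\lambda_k}\sum_\nu\widehat\Delta_k(\nu)\,\kappa(\nu\ell)\,e^{i\nu t},\qquad\kappa(z)=1-\frac{e^{iz}-1}{iz},
\end{equation}
and we have $|\kappa(z)|\le\min\{2,|z|\}$ and $|\kappa(z)-1|\le2/|z|$.

(a) As $E$ is bounded, we may assume $|\ell|\le\frac12$. The terms of \eqref{series} with $N_k\le|\ell|^{-1/2}$ contribute $O(|\ell|^{1/2})$. The others are bounded by the geometric series $\sum2\epsilon/\lambda_k$ over $\lambda_k>\frac12\log(1/|\ell|)$.

(b) Write $\log_+=\max\{\log,0\}$. For a frequency $\nu$ of $\Delta_k$, the bounds on $\kappa$ give
\[
\int_0^\rho\kappa(\pm\nu\ell)\frac{d\ell}{\ell}=\log_+(|\nu|\rho)+O(1)=\log_+(N_k\rho)+O(1),
\]
with absolute constants. Let $E_K$ be the part of \eqref{series} with $k\le K$. Since $\sum1/\lambda_k<\infty$,
\[
\int_0^\rho E_K(t,\pm\ell)\frac{d\ell}\ell=\epsilon\sum_{k\le K}\Big[1+\frac{\log\rho}{\lambda_k}\Big]_+\Delta_k(t)+O(1).
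\]
For each $\rho\le11$ the weights are monotone in $k$ and lie in $[0,3]$. Summation by parts therefore bounds the right-hand side uniformly in $K$, $t$ and $\rho$. Subtract the identities for $\rho$ and $\rho'$, and let $K\to\infty$.

(c) The function $E(\cdot,\ell)$ has period $\pi/2$. If $\ell\ge4/N_k$, then $|\kappa(N_k\ell)|\ge\frac12$, so its Fourier coefficient at $N_k$ has modulus at least $\epsilon/(4k\lambda_k)$. The mean of $|E(\cdot,\ell)|$ over a period is at least as large. For $k\ge2$, the intervals $(4/N_k,4/N_{k-1})\subset(0,1)$ are disjoint and have $d\ell/\ell$-measure $\lambda_k/2$. Thus the integral dominates a multiple of $\sum1/k$.
\end{proof}

\begin{theorem}[Infinite perimeter in two dimensions]\label{T:plane}
Let $X=Y=[-1,1]\times[-10,10]$ and $s(x,y)=x\cdot y$. There are strictly feasible data, with $\bar h$ constant, $g$ Lipschitz on $Y$, and $f\in W^{1,p}(X)$ for every $p<\infty$, whose optimal set has infinite perimeter in a relatively compact subset of the interior of $X\times Y$.
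\end{theorem}

\begin{proof}
With $\varphi$ from Lemma \ref{L:rough}, let
\[
u(x)=-x_1x_2+\varphi(x_1),\qquad v(y)=-y_1y_2-\varphi(y_2).
\]
Then $\Phi=s+u+v$ factorizes as
\[
\Phi(x,y)=(x_1-y_2)\big(y_1-x_2+Q(x_1,y_2)\big).
\]
Let $W=\{\Phi>0\}\subset X\times Y$ and $\bar h=1/|W|$. Let $f=\bar hF$ and $g=\bar hG$ be the marginals of $\bar h1_W$. By Proposition \ref{P:sets}, $W$ is the optimal set for these data. Put $T(z)=\max\{-1,\min\{1,z\}\}$. Integrating first in $y_1$, respectively in $x_2$, and using $|Q|\le\frac1{20}$, we find
\begin{align*}
F(x)&=20+\int_{-10}^{10}\sgn(x_1-y_2)\,T\big(Q(x_1,y_2)-x_2\big)\,dy_2,\\
G(y)&=20+\int_{-1}^{1}\sgn(x_1-y_2)\,\big(y_1+Q(x_1,y_2)\big)\,dx_1 .
\end{align*}

\emph{Strict feasibility.} Both functions are continuous. If $Q$ were zero, each integral would be at most $2$ in absolute value, and $Q$ changes each by at most $1$. Hence $17\le F,G\le23$ and $|W|\ge17\cdot40$. It follows that $f(x)g(y)\le\frac{529}{680}\bar h$, so the product plan shows that the data are strictly feasible.

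\emph{Regularity of the marginals.} Clearly $F$ is Lipschitz in $x_2$ and $G$ is Lipschitz in $y_1$. For $0<\rho<1$, define $F_\rho$ and $G_\rho$ by restricting the integrals to $|x_1-y_2|>\rho$. These are Lipschitz functions which converge uniformly to $F$ and $G$. It suffices to bound $\partial_{y_2}G_\rho$ in $L^\infty$ and $\partial_{x_1}F_\rho$ in $L^p$, independently of $\rho$. In both derivatives, the terms coming from the moving endpoints are bounded.

By \eqref{dQ} and the symmetry of $Q$,
\[
\partial_{y_2}G_\rho=O(1)-\int_{|\ell|>\rho,\ |y_2+\ell|<1}\frac{E(y_2,\ell)}{|\ell|}\,d\ell .
\]
The domain of integration consists of at most two intervals in $[-11,11]\setminus\{0\}$, so this is bounded by Lemma \ref{L:rough}(b). Similarly, for almost every $x$,
\[
\partial_{x_1}F_\rho=O(1)+\int_{|\ell|>\rho,\ |x_1+\ell|<10}T'\big(Q(x_1,x_1+\ell)-x_2\big)\frac{E(x_1,\ell)}{|\ell|}\,d\ell ,
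\]
where $T'=1_{(-1,1)}$. Replace the factor $T'(Q-x_2)$ by $T'(\varphi'(x_1)-x_2)$, which does not depend on $\ell$. The resulting integral is bounded, again by Lemma \ref{L:rough}(b). For fixed $x_1$ and $\ell$, the two factors differ on a set of $x_2$ of measure at most $2|E(x_1,\ell)|$. By Minkowski's inequality and Lemma \ref{L:rough}(a), the error has $L^p(dx_2)$ norm at most
\[
2\int_{-11}^{11}\frac{|E(x_1,\ell)|^{1+1/p}}{|\ell|}\,d\ell\le C\int_0^{11}\frac{d\ell}{\ell\,\log^{1+1/p}(2+1/\ell)}<\infty,
\]
uniformly in $x_1$ and $\rho$. Thus $G$ is Lipschitz and $F\in W^{1,p}(X)$.

\emph{The perimeter.} Consider the open set
\[
\Omega=\big\{|x_1|<\tfrac\pi4,\ \ 0<y_2-x_1<1,\ \ |x_2|<\tfrac12,\ \ |y_1|<\tfrac34\big\}.
\]
In $\Omega$, the set $W$ is the region below the $C^1$ graph $y_1=x_2-Q(x_1,y_2)$, which stays within $|y_1|<\frac34$. Its perimeter in $\Omega$ is the area of this graph, which is at least the integral of $|\partial_{x_1}Q|$. By \eqref{dQ} and Lemma \ref{L:rough}(c), that integral is infinite.
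\end{proof}

\begin{remark}
If the capacity may vanish on two faces of $X\times Y$, both marginals can be made Lipschitz. Keep the same $W$, and take $\bar h$ proportional to $1-y_1^2$. Then $g$ is proportional to $(1-y_1^2)G$. In the integral defining $F$, the function $T$ is replaced by the odd primitive of $[1-z^2]_+$. Now $T'$ is Lipschitz, so the error term above is bounded pointwise by $C\int_{-11}^{11} E^2\,d\ell/|\ell|<\infty$.
\end{remark}

\begin{remark}
Append to either counterexample further variables, ranging over unit cubes, on which nothing depends. By Proposition \ref{P:sets} the optimal set is the corresponding product. Hence the hypothesis $r\ge3$ in Theorem \ref{T:BV} cannot be weakened for any $m,n\geq 3$.
\end{remark}

\section{Questions for future work}\label{S7}

The main case left open is $d=2$ with smooth, strictly positive data. The compression used in Section \ref{S5} is of no help there, since shrinking a model in both $y$ variables also shrinks its perimeter. We expect the perimeter to be finite, but Theorem \ref{T:plane} shows that a proof must use more than $L^p$ bounds on the first derivatives of the marginals.

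On the line, our construction relies on compactly supported perturbations, so it says nothing about analytic data. Is the perimeter finite for two uniform marginals and $\bar h\ne2$, for instance in the unsolved Example 1.2 of \cite{KM15}? One may also ask for the best modulus which can replace $\omega_1$ in \eqref{translation} when the data have bounded variation. Section \ref{S4} suggests that this question is related to upper bounds for the number of halving lines, such as that of Dey \cite{Dey}.

\end{document}
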